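# Reduction of Decentralized Control Problems under Internal Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lessard and Lall showed that a decentralized control problem may become quadratically invariant once redundant measurements and inputs are merged. Their reduction does not impose stability. We determine when it preserves the optimal $H_2$ or $H_\infty$ cost over internally stabilizing, finite-dimensional, linear time-invariant controllers. Our setting is discrete time, with separate stations wired to a strictly causal plant through constant matrices and delays. A linear-algebraic test divides these architectures into two classes. In the first, the cost is preserved for every plant whose reduction is quadratically invariant. In the second, the true cost is NP-hard to approximate within any constant factor, even when the architecture is fixed, the plant is stable, and the reduced problem is quadratically invariant with cost zero.

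## 1 Introduction

A decentralized controller consists of stations that run separately, and several stations often read the same sensor. Since the copies of a measurement are redundant, it is natural to merge them. Lessard and Lall [7] developed this idea into a reduction procedure. It preserves the set of closed-loop maps, and it sometimes yields a *quadratically invariant* (QI) problem, which is convex.

The results of [7] place no stability requirement on the loop. This paper asks how far they extend when one is imposed. The difficulty is that a stabilizing controller may itself be unstable. If two stations must both reproduce one of its unstable modes, the difference between their copies can grow without being seen.

We show that the answer is governed by a property of the architecture, which we call being *covered*. For covered architectures, every stabilizing controller of a reduced QI problem can be implemented stably after an arbitrarily small change. For every other architecture, the loss is unbounded and the optimal cost is NP-hard to approximate. This happens already for two stations reading one scalar sensor, where the reduced problem is centralized. It also happens for the architectures of both examples in [7].

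These statements concern linear time-invariant stations of any finite order, wired through constant matrices and delays, that exchange no signals with one another. Hardness for a fixed architecture uses large coefficients written in binary. Small coefficients suffice if the number of stations may grow.

Section 2 fixes the setting, and Section 3 defines covered architectures. We prove the dichotomy in Section 4 and apply it in Section 5.

**Prior Work.** Quadratic invariance is due to Rotkowitz and Lall [13], and Sabău and Martins [14] parametrized the stabilizing controllers under QI sparsity constraints. The reduction of [7] and its relation to convexity were studied further in [8, 10].

The closest work concerns structured realizations. Lessard, Kristalny, and Rantzer [6] showed that a structured transfer matrix need not have a stabilizable and detectable structured realization, so the danger of hidden unstable modes is known. Stable implementations are constructed in [6, 12, 16], where subcontrollers may exchange internal signals. Our results show what can be lost when they share only measurements. The solution of the two-player problem [9] explicitly assumes that both players receive an identical copy of the common measurement, and its authors note that other notions of decentralized stability are poorly understood.

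NP-hardness is known for several design problems with static controllers [2], now including unconstrained output feedback [1, 11]. Here the controller order is free, and the problem is convex if the stations are realized jointly. Our positive result borrows two classical ideas: fixed modes [15], and the splitting of eigenvalues by generic output feedback [3]. We apply both to the controller instead of the plant.

## 2 Preliminaries

Write $\lambda=z^{-1}$ for the unit delay. A pole is unstable if $|z|\ge1$. The symbol $\|\cdot\|$ denotes either the $H_2$ or the $H_\infty$ norm, and $|\cdot|$ denotes the Frobenius norm of a matrix.

The plant $P$ maps $(w,u)$ to $(e,y)$. It is given by a state-space realization with $P_{22}$ strictly proper. Controllers are proper and real-rational, and
$$f(P,K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.$$
We say $K$ **stabilizes** $P$ if the closed-loop state matrix is stable when $K$ is minimally realized. A pair $(P,S)$ is **QI** if $KP_{22}K\in S$ for all $K\in S$.

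An **architecture** consists of finitely many stations. Station $\alpha$ reads $U_\alpha y$ and contributes to $u$ through $V_\alpha$, where $U_\alpha$ and $V_\alpha$ are matrices over $\mathbb Q$. Each scalar channel may be delayed. Stack the $U_\alpha$ into $U_0$, place the $V_\alpha$ side by side in $V_0$, and set
$$U=\Delta_UU_0,\qquad V=V_0\Delta_V,$$
where $\Delta_U$ and $\Delta_V$ are diagonal matrices of nonnegative powers of $\lambda$. Fix an integer $d\ge1$ that is at least the longest delay in $\Delta_U$ plus the longest in $\Delta_V$.

Let $\tilde S$ be the set of block-diagonal controllers, with one block per station. The original problem $(\tilde P,\tilde S)$ and the reduced problem $(P,S)$ are related by the joint input-output transformation of [7]:
$$\tilde P=\begin{bmatrix}I&0\\0&U\end{bmatrix}P\begin{bmatrix}I&0\\0&V\end{bmatrix},\qquad S=V\tilde SU.$$
The delays in $\tilde P$ are realized by shift registers. We call $\tilde K\in\tilde S$ a **lift** of $K$ if $K=V\tilde KU$, in which case $f(\tilde P,\tilde K)=f(P,K)$. The two optimal costs are
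$$\begin{aligned}
J&=\inf\{\|f(P,K)\| : K\in S\text{ stabilizes }P\},\\
\tilde J&=\inf\{\|f(\tilde P,\tilde K)\| : \tilde K\in \tilde S\text{ stabilizes }\tilde P\}.
\end{aligned}$$
A lift of $K$ stabilizes $\tilde P$ exactly when $K$ stabilizes $P$ and the cascade realization of $V\tilde KU$ is stabilizable and detectable. Hence $J\le\tilde J$.

Define two spaces of real constant matrices,
$$\mathcal K=\Big\{\sum_\alpha V_\alpha X_\alpha U_\alpha : X_\alpha\text{ real}\Big\},\qquad 
\mathcal G=\{G: KGK\in\mathcal K\text{ for all }K\in\mathcal K\}.$$
A subscript $\mathbb C$ denotes complexification. Let $\mathcal K_p$ be the set of proper real-rational matrices with values in $\mathcal K_{\mathbb C}$.

Choose a linear map $\ell$ from $\mathcal K$ to the block-diagonal matrices with $V_0\ell(X)U_0=X$. For $X\in\mathcal K_p$, the matrix $\lambda^d\Delta_V^{-1}\ell(X)\Delta_U^{-1}$ is a lift of $\lambda^dX$, and it is stable if $X$ is. In particular,
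$$\lambda^d\mathcal K_p\subset S\subset\mathcal K_p.\tag{1}$$

The first item below is the basic fact of QI theory [13]. The second comes from a standard Jordan algebra identity.

**Lemma 1.** *Let $K\in\mathcal K_{\mathbb C}$ and $G\in\mathcal G_{\mathbb C}$.*

*i) $K(I-GK)^{-1}\in\mathcal K_{\mathbb C}$ when it is defined, and $K(GK)^j\in\mathcal K_{\mathbb C}$ for all $j\ge0$.*

*ii) $GKG\in\mathcal G_{\mathbb C}$, and $G(I-KG)^{-1}\in\mathcal G_{\mathbb C}$ when it is defined.*

*iii) If $(P,S)$ is QI, then $P_{22}$ takes values in $\mathcal G_{\mathbb C}$.*

**Proof.** By polarization, $\mathcal K_{\mathbb C}$ is closed under $K\circ L=KGL+LGK$. Induction gives $K(GK)^j\in\mathcal K_{\mathbb C}$. Item i follows because $(I-GK)^{-1}$ is a polynomial in $GK$.

For $L\in\mathcal K$,
$$2L(GKG)L=L\circ(L\circ K)-(LGL)\circ K\in\mathcal K_{\mathbb C}.$$
So $GKG\in\mathcal G_{\mathbb C}$, and the argument for item i applies with the two spaces exchanged.

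For item iii, apply quadratic invariance to $\lambda^dL$ with $L\in\mathcal K$, and use (1). ∎

**Lemma 2.** *Suppose $K\in S$ stabilizes $P$. Suppose each unstable pole of $K$ has order one, with residue $V_\beta XU_\beta$ for some station $\beta$ and some complex rank-one $X$. Then some lift of $K$ stabilizes $\tilde P$.*

**Proof.** Write the residue at $z=p$ as $V_0X_pU_0$, with $X_p$ block diagonal of rank one. We can take $X_p$ real for real $p$, and $X_{\bar p}=\overline{X_p}$ otherwise. Summing over the unstable poles, put
$$\tilde K_u=\sum_p\frac{(p\lambda)^d}{z-p}\,\Delta_V^{-1}X_p\Delta_U^{-1}\in\tilde S.$$
Then $K_s=K-V\tilde K_uU$ is a stable element of $S$.

Let $Y$ consist of the first $d$ terms of the power series in $\lambda$ of any lift of $K_s$. Then $K_s-VYU$ is a stable element of $\lambda^d\mathcal K_p$, so it has a stable lift. Adding $Y$ gives a stable lift $\tilde K_s$ of $K_s$.

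The lift $\tilde K_u+\tilde K_s$ of $K$ has first-order unstable poles with rank-one residues. So every unstable eigenvalue of the cascade realization is simple. Each is also a pole of $K$, and is therefore controllable and observable. ∎

## 3 Covered Architectures

Lemma 2 suggests that each unstable mode should be housed in a single station. That station must reach every actuator downstream of the mode and every sensor upstream of it.

**Definition 3.** *Station $\alpha$ is **active** if $U_\alpha GV_\alpha\ne0$ for some $G\in\mathcal G$. Station $\beta$ **covers** $\alpha$ if, for all $K\in\mathcal K$ and $G\in\mathcal G$,*
$$\operatorname{range}(KGV_\alpha)\subset\operatorname{range}V_\beta,\qquad 
\operatorname{range}\big((U_\alpha GK)^T\big)\subset\operatorname{range}U_\beta^T.$$
*The architecture is **covered** if every active station is covered by some station, possibly itself.*

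The definition involves neither the plant nor the delays. It can be checked in polynomial time, because $\mathcal G$ is defined by linear equations and the inclusions need only be tested on bases.

The simplest uncovered architecture has one scalar sensor, read by two stations with one actuator each. Here $S$ contains every $2\times1$ controller. For $\rho>1$, consider
$$y=w+\lambda u_1,\qquad e=(u_1+\rho w,\ u_2+\rho w).\tag{2}$$
The controller $K=-\rho(1-\rho\lambda)^{-1}[1\ \ 1]^T$ stabilizes this plant and gives $e=0$, so $J=0$. For this example, the obstruction extends beyond linear controllers. Let $\|\cdot\|_T$ denote the $\ell_2$ norm up to time $T$.

**Proposition 4.** *In (2), let $u_i=K_i(y+\nu_i)$, where the $K_i$ are arbitrary causal maps. Suppose that for some finite $M$,*
$$\|e\|_T\le\gamma\|w\|_T+M\|\nu\|_T\quad\text{for all }w,\nu,T.$$
*Then $\gamma\ge\rho-1$.*

**Proof.** Assume $\gamma<\rho$. Taking $w=0$ and $\nu=0$ shows that $K_2(0)=0$. Let $\delta$ be the unit impulse, and take $w=\delta-\lambda K_1(\delta)$ and $\nu=(0,-\delta)$. Then $y=\delta$ and $u_2=0$. Hence $(\rho-\gamma)\|w\|_T\le M$ for all $T$, so $w\in\ell_2$.

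Now apply the same $w$ with $\nu=0$. The signals $y$ and $u_1$ do not change, and $e_1(t)=\rho w(t)-w(t+1)$. Thus $\gamma\|w\|_{\ell_2}\ge(\rho-1)\|w\|_{\ell_2}$. Since $w(0)=1$, the claim follows. ∎

In particular, $\tilde J\ge\rho-1$ in the $H_\infty$ norm.

## 4 Reduction with Stability

We treat the covered and uncovered cases in turn, and then combine them.

### 4.1 Lossless Reduction

**Lemma 5.** *Suppose $R\in\mathcal K_{\mathbb C}$ and $\operatorname{tr}(RG)\ne0$ for some $G\in\mathcal G$.*

*i) There is a rank-one $H\in\mathcal G$ with $\operatorname{tr}(RH)\ne0$.*

*ii) If $R$ has rank one and the architecture is covered, then $R=V_\beta XU_\beta$ for some station $\beta$ and some rank-one $X$.*

**Proof.** The matrix $RG$ is not nilpotent, and neither is its square. So $\operatorname{tr}\big((RG)^j\big)\ne0$ for some $j\ge2$. The linear functional $L\mapsto\operatorname{tr}(RGLG)$ is therefore nonzero at $R(GR)^{j-2}\in\mathcal K_{\mathbb C}$.

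The space $\mathcal K_{\mathbb C}$ is spanned by the real matrices $xv^T$ with $x\in\operatorname{range}V_\alpha$ and $v\in\operatorname{range}U_\alpha^T$ for some $\alpha$. For one of them,
$$v^TGRGx\ne0.\tag{3}$$
Taking $H=Gxv^TG$ proves item i.

Since $GRG\in\mathcal G_{\mathbb C}$, (3) shows that $\alpha$ is active. Let $\beta$ cover it. By (3), $RGx$ and $v^TGR$ are nonzero. If $R$ has rank one, they span its column and row spaces, and item ii follows from Definition 3. ∎

**Theorem 6.** *Suppose the architecture is covered, $(P,S)$ is QI, and $K\in S$ stabilizes $P$. For every $\varepsilon>0$, some $\tilde K\in\tilde S$ stabilizes $\tilde P$ and satisfies $\|f(\tilde P,\tilde K)-f(P,K)\|<\varepsilon$.*

**Proof.** Let $(A,B,C,D)$ be a minimal realization of $K$. For $H\in\mathcal G$, define
$$K_H=C(zI-A-BHC)^{-1}B,\qquad \chi(z,H)=\det(zI-A-BHC).$$
Since $K_H=K_0(I-HK_0)^{-1}$, Lemma 1 gives $K_H\in\mathcal K_p$. Let $T_H$ consist of the first $d$ terms of the power series of $K_0-K_H$ in $\lambda$, and set
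$$K'_H=D+K_H+T_H.$$
Then $K'_H-K\in\lambda^d\mathcal K_p$, so $K'_H\in S$.

If $T_H$ is realized by a shift register, the closed-loop state-space matrices depend continuously on $H$. Hence there is an open ball $\Omega\subset\mathcal G$ about zero on which $K'_H$ stabilizes $P$ and $\|f(P,K'_H)-f(P,K)\|<\varepsilon$. We will find $H\in\Omega$ for which Lemma 2 applies.

Choose a point of $\Omega$ at which $\chi(\cdot,H)$ has the largest number of distinct roots. On a small ball $\Omega'\subset\Omega$ about it, the roots cannot split, so
$$\chi(z,H)=\prod_l\big(z-p_l(H)\big)^{\mu_l}\tag{4}$$
with distinct $p_l(H)$ and constant $\mu_l$. The argument principle shows that the $p_l$ are analytic in $H$.

*Constant roots are stable.* Suppose $p_l\equiv p$ on $\Omega'$. Then the polynomial $\chi(p,\cdot)$ vanishes on $\mathcal G_{\mathbb C}$. Let $(A_P,B_P,C_P)$ be the given realization of $P_{22}$, and put $A_D=A_P+B_PDC_P$. By Lemma 1,
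$$G_D=C_P(zI-A_D)^{-1}B_P=P_{22}(I-DP_{22})^{-1}$$
takes values in $\mathcal G_{\mathbb C}$. So for all but finitely many $\xi$,
$$\det\begin{bmatrix}\xi I-A_D&-B_PC\\-BC_P&pI-A\end{bmatrix}
=\det(\xi I-A_D)\,\chi\big(p,G_D(\xi)\big)=0.$$
By continuity the left side vanishes at $\xi=p$. Thus $p$ is a closed-loop eigenvalue of $(P,K)$, and $|p|<1$.

*Moving roots are simple.* Fix $H\in\Omega'$ at which every nonconstant $p_l$ has nonzero differential $dp_l$. Such points exist by analyticity. Let $p=p_l(H)$ be unstable, so that $dp_l\ne0$, and let $R\in\mathcal K_{\mathbb C}$ be the residue of $K_H$ at $p$. The logarithmic derivative of (4) in a direction $G\in\mathcal G$ gives
$$\operatorname{tr}\big(K_H(z)G\big)=\sum_j\frac{\mu_j\,dp_j(G)}{z-p_j(H)}.$$
Hence $\operatorname{tr}(RG)=\mu_l\,dp_l(G)$. By Lemma 5, $dp_l(H_1)\ne0$ for some rank-one $H_1\in\mathcal G$.

It follows from (4) that $h\mapsto\chi(p,H+hH_1)$ vanishes to order exactly $\mu_l$ at zero. This function is affine, because $H_1$ has rank one. So $\mu_l=1$.

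Every unstable pole of $K'_H$ therefore has order one and a rank-one residue. By Lemma 5, that residue has the form required by Lemma 2. ∎

### 4.2 Lossy Reduction

We first show that internal stability confines an unstable mode to one station. For real vectors $b$ and $c$, define the complex subspaces
$$W_\beta=\{X: Xc\in\operatorname{range}V_\beta,\ \ X^Tb\in\operatorname{range}U_\beta^T\},$$
with ranges taken over $\mathbb C$. From here on, transfer matrices are regarded as functions of $\lambda$.

**Lemma 7.** *Suppose $P_{22}=\lambda^dcb^T$, and a lift $\tilde K$ of $K$ stabilizes $\tilde P$. Put*
$$Q=K(I-P_{22}K)^{-1},\qquad s=1+\lambda^db^TQc.$$
*If $s(\lambda_0)=0$ and $|\lambda_0|<1$, then $Q(\lambda_0)\in W_\beta$ for some $\beta$.*

**Proof.** The matrix $\tilde Q=\tilde K(I-\tilde P_{22}\tilde K)^{-1}$ is stable, and $Q=V\tilde QU$. With $g=\tilde QUc$ and $h^T=b^TV\tilde Q$, the rank-one inversion formula gives
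$$\tilde K=\tilde Q-\lambda^dgh^T/s.$$
Since $\tilde K$ is block diagonal, $\lambda^dg_\alpha h_\beta^T=s\tilde Q_{\alpha\beta}$ for $\alpha\ne\beta$.

Now evaluate at $\lambda_0$, which is nonzero because $s(0)=1$. We obtain $g_\alpha h_\beta^T=0$ for $\alpha\ne\beta$. Also $b^TVg=h^TUc=-\lambda_0^{-d}$, so neither $g$ nor $h$ is zero. Both are therefore supported on one common block $\beta$. The claim follows from $Qc=Vg$ and $Q^Tb=U^Th$. ∎

We reduce from the NP-complete problem *exact cover by 3-sets* [4]. An instance lists distinct triples $T_1,\dots,T_r\subset\{0,\dots,3k-1\}$ and asks whether $k$ of them partition this set.

**Theorem 8.** *Fix an uncovered architecture. From an exact cover instance and an integer $\Gamma\ge2$ in binary, one can compute in polynomial time a plant $P$ with rational coefficients and the following properties.*

*i) $P$ has a finite impulse response, and $P_{12}$ and $P_{21}$ are constant and invertible.*

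*ii) $(P,S)$ is QI, and $J=0$.*

*iii) If an exact cover exists, then $\tilde J\le1$. Otherwise $\tilde J\ge\Gamma$.*

The cost will force the function $s$ of Lemma 7 to have $k$ zeros in a small disc. Internal stability will force each zero to lie near one of $r$ prescribed points. The sum of their reciprocals will then test the cover.

**Proof.** *Constants of the architecture.* Let $\alpha$ be an active station that no station covers. Consider tuples
$$(L,G,x,v)\in\mathcal K\times\mathcal G\times\operatorname{range}V_\alpha\times\operatorname{range}U_\alpha^T.$$
The condition $v^TGx=0$ defines a proper algebraic subset. For each $\beta$, so does the pair of conditions $LGx\in\operatorname{range}V_\beta$ and $L^TG^Tv\in\operatorname{range}U_\beta^T$. Choose a rational tuple outside all these sets, and scale $x$ so that $v^TGx=1$. Put
$$c=Gx,\qquad b=G^Tv,\qquad E=xv^T,\qquad F=L-(b^TLc)E.$$
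Then $E,F\in\mathcal K$, $cb^T=GEG\in\mathcal G$, and
$$b^Tx=v^Tc=b^TEc=1,\qquad b^TFc=0.$$

No $W_\beta$ contains $L$, so none contains both $E$ and $F$. Consequently there is a rational $\kappa\in(0,1]$ such that, for all $\beta$ and all complex $\sigma,\tau$,
$$\operatorname{dist}(\sigma E+\tau F,W_\beta)\ge\kappa|\tau|\qquad\text{if }|\sigma|\ge1,\ |\tau|\le\kappa.\tag{5}$$
Indeed, if $E\in W_\beta$, the distance equals $|\tau|\operatorname{dist}(F,W_\beta)$. Otherwise it is at least $\operatorname{dist}(E,W_\beta)-\kappa|F|$, which exceeds $\kappa^2$ for small $\kappa$.

Set $\theta=\kappa/2$. Below, $C_0\ge1$ is a sufficiently large integer that depends only on these fixed data and on $d$.

*The plant.* Define the distinct integers
$$a_i=k\sum_{\omega\in T_i}(k+1)^\omega-\sum_{\omega=0}^{3k-1}(k+1)^\omega,$$
and let $a=\max\{1,|a_1|,\dots,|a_r|\}$. By uniqueness of expansions in base $k+1$, a list of $k$ of these integers, with repetitions allowed, sums to zero exactly when its triples form an exact cover. Put
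$$\eta=\frac{\theta^k}{16\,C_0^2\,4^ka^2\,\Gamma},\qquad M=\Big(\frac{8k}{\eta}\Big)^r,$$
so that $\eta a\le\theta$. With $\zeta=\lambda^{2d}$, define
$$\varphi=\prod_{i=1}^r\big(1-(2+\eta a_i)\zeta\big),\qquad t=(1-2\zeta)^k.$$
For a polynomial $s$ in $\zeta$ with $s(0)=1$, let
$$Q_s=\lambda^d\Big(\frac{s-1}{\zeta}E+\varphi F\Big).$$
The plant, realized by shift registers, is
$$\begin{aligned}
P_{12}&=xb^T+M(I-xb^T),& P_{11}&=-P_{12}Q_tP_{21},\\
P_{21}&=cv^T+M(I-cv^T),& P_{22}&=\lambda^dcb^T.
\end{aligned}$$
It can be computed in time polynomial in $r$, $k$, and $\log\Gamma$.

Since $xb^T$ and $cv^T$ are projections, $P_{12}$ and $P_{21}$ are inverted by replacing $M$ with $1/M$. This proves item i. For $K\in S$ we have $KP_{22}K\in\lambda^d\mathcal K_p\subset S$, so $(P,S)$ is QI.

The plant is stable, so $K$ stabilizes it exactly when $Q=K(I-P_{22}K)^{-1}$ is stable. Moreover,
$$f(P,K)=P_{12}(Q-Q_t)P_{21}.\tag{6}$$
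The controller corresponding to $Q_s$ is
$$K=Q_s-\lambda^dQ_scb^TQ_s/s,\tag{7}$$
which lies in $\lambda^d\mathcal K_p\subset S$. Taking $s=t$ gives $J=0$ and proves item ii.

*A cover gives a small cost.* Let $\mathcal I$ index an exact cover, and take
$$s=\prod_{i\in \mathcal I}\big(1-(2+\eta a_i)\zeta\big)$$
in (7). As a polynomial in $\lambda$, $s$ has simple zeros. At each of them $\varphi=0$, so $Q_s$ is a multiple of $E$. Since $Ecb^TE=E$, every unstable residue of (7) is a multiple of $E=xv^T$. Lemma 2 provides a stabilizing lift.

Because $P_{12}EP_{21}=E$, the closed-loop map is $\lambda^d\zeta^{-1}(s-t)E$. Expand $s$ in powers of $\eta$. The linear term vanishes because $\sum_{i\in\mathcal I}a_i=0$. On the unit circle, therefore,
$$|s-t|\le\sum_{j\ge2}\binom kj3^{k-j}(\eta a)^j\le4^ka^2\eta^2.$$
Hence $\tilde J\le\gamma_0:=C_04^ka^2\eta^2$.

*A small cost gives a cover.* Suppose a stabilizing $\tilde K\in\tilde S$ has a closed-loop map $Z$ of norm $\gamma<\Gamma\gamma_0$. By the choice of $\eta$,
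$$C_0\gamma<\theta^k\eta/16.\tag{8}$$
Let $Q$ and $s$ be as in Lemma 7.

We work on the disc $\mathbb D=\{\zeta:|1-2\zeta|\le\theta\}$, with $\lambda$ the principal root $\zeta^{1/2d}$. There $1/4\le|\zeta|\le3/4$. Since $\lambda$ stays in a fixed compact subset of the open unit disc, $|Z(\lambda)|$ is at most a fixed multiple of $\gamma$, for either norm. Inverting the weights in (6) gives
$$Q=Q_t+(b^TZc)E+Y,\qquad b^TYc=0,\qquad s=t+\lambda^db^TZc,$$
where every term of $Y$ carries a factor $1/M$. Thus, on $\mathbb D$,
$$|s-t|\le C_0\gamma,\qquad |Y|\le\frac{\kappa\,C_0\gamma}{2M}\le\frac{\kappa}{2M}.\tag{9}$$

On the boundary of $\mathbb D$ we have $|t|=\theta^k$. By (8), (9), and Rouché's theorem, $s$ has exactly $k$ zeros $\zeta_1,\dots,\zeta_k$ in $\mathbb D$, counted with multiplicity. On the boundary, the principal logarithm satisfies $|\log(s/t)|\le2C_0\gamma\theta^{-k}$. The argument principle and integration by parts give
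$$\Big|\sum_{j=1}^k\Big(\frac1{\zeta_j}-2\Big)\Big|
=\Big|\frac1{2\pi}\oint_{\partial\mathbb D}\frac{\log(s/t)}{\zeta^2}\,d\zeta\Big|
\le8C_0\gamma\theta^{-k}<\frac\eta2.\tag{10}$$

At a zero $\zeta_j$, we have $Q=\sigma E+\tau F+Y$ with
$$\sigma=b^TQc=-\lambda^{-d},\qquad \tau=\lambda^d\varphi.$$
Each factor of $\varphi$ has modulus at most $\theta+\eta a\le\kappa$ on $\mathbb D$. Hence $|\sigma|\ge1$ and $|\varphi|/2\le|\tau|\le\kappa$. By Lemma 7, $Q$ lies in some $W_\beta$ at this point. Then (5) and (9) give $|\varphi(\zeta_j)|\le1/M$.

Some factor of $\varphi(\zeta_j)$ therefore has modulus at most $\eta/(8k)$. Call its index $i(j)$. Dividing that factor by $\zeta_j$ gives
$$\Big|\frac1{\zeta_j}-2-\eta a_{i(j)}\Big|\le\frac{\eta}{2k}.$$
Summing over $j$ and using (10), we obtain $|\sum_ja_{i(j)}|<1$. This integer is zero, so an exact cover exists.

Dividing the regulated output by $\gamma_0$ yields item iii and preserves items i and ii. ∎

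### 4.3 The Dichotomy

Theorems 6 and 8 combine to give our main result.

**Theorem 9.** *Fix an architecture as in Section 2, and either the $H_2$ or the $H_\infty$ norm.*

*i) If the architecture is covered, then $\tilde J=J$ for every plant with $P_{22}$ strictly proper and $(P,S)$ QI.*

*ii) Otherwise, $\tilde J$ is unbounded over the finite impulse response plants with $(P,S)$ QI and $J=0$. On this class, with coefficients written in binary, approximating $\tilde J$ within any constant factor or constant additive error is NP-hard.*

The plants of Theorem 8 have invertible $P_{12}$ and $P_{21}$. Their reduced systems are therefore minimal in the sense of [7], and the original systems pass the test for internal quadratic invariance given there.

## 5 Examples Revisited

**Sparsity Patterns.** Suppose station $\alpha$ drives a set $A_\alpha$ of scalar actuators and reads a set $Y_\alpha$ of scalar sensors. The reduced pattern is $\Sigma=\bigcup_\alpha A_\alpha\times Y_\alpha$. Write
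$$A(j)=\{i:(i,j)\in\Sigma\},\qquad Y(i)=\{j:(i,j)\in\Sigma\}.$$
Call $(i,j)\in\Sigma$ a **pivot** if $A(j)\times Y(i)\subset\Sigma$. Pivots are the bisimplicial edges of Golumbic and Goss [5].

**Corollary 10.** *Such an architecture, with any delays, is covered if and only if for every pivot $(i,j)$, one station drives all of $A(j)$ and reads all of $Y(i)$.*

**Proof.** By the sparsity test of [13], $\mathcal G$ consists of the matrices whose entry $G_{ji}$ vanishes unless $A(j)\times Y(i)\subset\Sigma$. So $\alpha$ is active exactly when $A_\alpha\times Y_\alpha$ contains a pivot $(i,j)$.

In that case, suppose $i'\in A_\alpha$ and $G_{j'i'}$ may be nonzero. Since $j\in Y(i')$, we have $A(j')\subset A(j)$, with equality for $(i',j')=(i,j)$. Thus the ranges of the matrices $KGV_\alpha$ together span exactly the coordinates in $A(j)$. Symmetrically, the rows of the matrices $U_\alpha GK$ span exactly the coordinates in $Y(i)$. ∎

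With scalar blocks and up to scaling, the first example of [7] has three stations,
$$y_1\to u_1,\qquad y_1\to u_2,\qquad y_2\to u_2.$$
The pivot $(1,1)$ requires a station that drives both actuators, so this architecture is uncovered. In the networked example of [7], each station drives one actuator and reads both sensors, one with a delay. Every pair is a pivot, and this architecture is also uncovered.

More generally, let the stations form a partially ordered set, with station $i$ driving actuator $i$ and reading the sensors $j\preceq i$. Every $(j,j)$ is a pivot. The architecture is therefore uncovered as soon as two distinct stations are comparable. This includes the two-player pattern of [9], when the players share the measurement but no controller signals.

In contrast, the two stations
$$y_1\to(u_1,u_2),\qquad (y_1,y_2)\to u_2$$
form a covered architecture. They give the same lower-triangular $S$ as the first example of [7]. Hence the reduced pair $(P,S)$ does not determine whether the reduction is lossless.

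**Many Stations and Small Coefficients.** The large weights in Theorem 8 can be avoided if the architecture is part of the input.

**Theorem 11.** *For either norm, approximating $\tilde J$ within any constant factor is NP-hard when the architecture is part of the input, $(P,S)$ is QI, and $P$ is affine in $\lambda$ with polynomially bounded integer coefficients.*

**Proof.** Take an exact cover instance and a constant $\Gamma\ge1$. For each triple $T_i$, introduce two stations. They drive $u_i$ and $u_i'$ respectively, and both read
$$y_i=w+\lambda(u_i+u_i').$$
The reduced problem is QI because these loops are decoupled. The regulated output consists of all $u_i$ and $u_i'$, together with
$$M(u_i+u_i'+2w)\ \text{ for each }i,\qquad 
M\Big(2w+\sum_{i:\,\omega\in T_i}u_i\Big)\ \text{ for each }\omega.$$

Given an exact cover, use the controller $-2/(1-2\lambda)$ for $u_i$ if $T_i$ is selected, and for $u_i'$ otherwise. Set the remaining controllers to zero. This stabilizes the plant at cost $2\sqrt r$.

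Conversely, suppose a stabilizing controller has cost $\gamma\le2\Gamma\sqrt r$. Let $q_i$ and $q_i'$ be the closed-loop maps from $w$ to $u_i$ and $u_i'$. On $|\lambda|\le3/4$, these maps and their derivatives are $O(\gamma)$, and
$$q_i+q_i'+2=O(\gamma/M),\qquad 2+\sum_{i:\,\omega\in T_i}q_i=O(\gamma/M),\tag{11}$$
with absolute constants. Take $M$ to be an integer that is a sufficiently large constant multiple of $r^2\Gamma^2$.

By (11) and the intermediate value theorem, $1+\lambda(q_i+q_i')$ has a real zero $\lambda_i=1/2+O(\gamma/M)$. Lemma 7, applied to loop $i$, gives $q_i(\lambda_i)q_i'(\lambda_i)=0$. So $q_i(1/2)$ is within $O((\gamma+\gamma^2)/M)$ of $0$ or $-2$.

Select $T_i$ in the latter case. The total rounding error in each sum in (11) is $O(r^2\Gamma^2/M)$. By the choice of $M$, each $\omega$ lies in exactly one selected triple. ∎

## 6 Conclusion

Merging redundant signals preserves closed-loop maps, but it loses track of which station holds each controller state. For linear time-invariant stations wired through constant matrices and delays, we have found exactly when this matters. Reduction to a QI problem preserves the optimal internally stable cost for all plants if and only if the architecture is covered. For every other such architecture, the cost is NP-hard to approximate, so unless P = NP, no refinement of the reduction can recover it in polynomial time.

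## References

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

[2] V. D. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization*, 35(6):2118–2127, 1997.

[3] E. J. Davison and S. H. Wang. Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback. *IEEE Transactions on Automatic Control*, 18(1):24–32, 1973.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[5] M. C. Golumbic and C. F. Goss. Perfect elimination and chordal bipartite graphs. *Journal of Graph Theory*, 2(2):155–163, 1978.

[6] L. Lessard, M. Kristalny, and A. Rantzer. On structured realizability and stabilizability of linear systems. In *American Control Conference*, 2013. arXiv:1212.1839.

[7] L. Lessard and S. Lall. Reduction of decentralized control problems to tractable representations. In *IEEE Conference on Decision and Control*, pages 1621–1626, 2009.

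[8] L. Lessard and S. Lall. Internal quadratic invariance and decentralized control. In *American Control Conference*, pages 5596–5601, 2010.

[9] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. *IEEE Transactions on Automatic Control*, 60(8), 2015. arXiv:1303.3644.

[10] L. Lessard and S. Lall. Convexity of decentralized controller synthesis. *IEEE Transactions on Automatic Control*, 61(10):3122–3127, 2016.

[11] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

[12] M. Naghnaeian, P. G. Voulgaris, and N. Elia. A Youla operator state-space framework for stably realizable distributed control. arXiv:1910.01045, 2019.

[13] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Transactions on Automatic Control*, 51(2):274–286, 2006.

[14] Ş. Sabău and N. C. Martins. Stabilizability and norm-optimal control design subject to sparsity constraints. arXiv:1209.1123, 2012.

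[15] S. H. Wang and E. J. Davison. On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18(5):473–478, 1973.

[16] Y.-S. Wang, N. Matni, and J. C. Doyle. A system level approach to controller synthesis. arXiv:1610.04815, 2016.
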